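# The Worst-Case Price of Random Embedding for Local Relative Clusters

Claude

*Autonomous unpublished manuscript*

A local relative cluster of degree $\epsilon$ becomes linearly separable once enough random hyperplanes are drawn from its embedding rule. We compare the worst-case number of such hyperplanes with the number needed when they may be chosen freely. In the plane, we construct clusters that require $\Omega(\epsilon^{-6/5})$ random lines, whatever the output weights, although $\epsilon^{-8/7-o(1)}$ chosen lines always suffice. Given the near-linear bound on planar $k$-sets in a recent preprint of Gu, the exact exponents are $6/5$ for random lines and $1$ for chosen lines. In every fixed dimension $n\ge2$, both exponents are strictly below the discrepancy exponent $2-2/(n+1)$. For $n>2\log_2(1/\epsilon)+1$, the gap is at most polylogarithmic: even a fully trained network with one internal layer can require $\Omega(n\epsilon^{-2}/\ln^4(1/\epsilon))$ units.

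## 1 Introduction

A layer of threshold units is much cheaper to draw at random than to train (Rosenblatt, 1958). Baram (2001) identified a condition on the data under which a random layer succeeds. A set is a *local relative cluster* of degree $\epsilon$ if a random hyperplane is less likely, by at least $\epsilon$, to cut off any one of its points from a fixed clustering point than to cut off any point of the other class. He gave an embedding size proportional to $\epsilon^{-2}$. We ask how far this can be reduced by training the output weights, and how much further by training the hyperplanes too.

The closest earlier results concern general weighted votes of half-spaces in $\mathbb R^n$ with margin $\epsilon$. For fixed $n$ and up to logarithmic factors, such a vote can be reduced to $\epsilon^{-(2-2/(n+1))}$ chosen voters (Matoušek, Welzl, & Wernisch, 1993). Alon, Gonen, Hazan, and Moran (2023) showed that this exponent is optimal. Dirksen, Genzel, Jacques, and Stollenwerk (2022) bound the size of a separating random ReLU network in terms of the Euclidean geometry of the data. Bach (2017) shows how the sampling distribution affects mean-square approximation by random features, and Yehudai and Shamir (2019) exhibit failures of random features in high dimension. In our setting the sampling distribution is already known to fit the data, since its own vote has margin $\epsilon$.

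We show that the clustering point changes the answer. It makes the cluster the inside of a single level of a hyperplane arrangement, so bounds on $k$-sets apply and improve on the exponent for general votes. In the plane, a random embedding obtains only part of this improvement. It can be forced to spend almost all of its draws on lines that are needed for the vote but carry almost no information about the labels. In high dimension, by contrast, a direct sum argument shows that no training method saves more than a polylogarithmic factor in the worst case.

## 2 Two Measures of Embedding Size

A *unit* $h$ is the indicator of an open or closed half-space of $\mathbb R^n$, and an *embedding rule* is a probability distribution on units. Fix a clustering point $u^*$. Replacing $h$ by $1-h$ where necessary, assume that $h(u^*)=0$, and put $p(u)=\mathbb E\,h(u)$. Two finite nonempty sets $U'$ and $U^-$ form a *cluster of degree $\epsilon$* under this rule if

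$$p(v)-p(u)\ge\epsilon\qquad\text{for all }u\in U',\ v\in U^-. \tag{2.1}$$

The rule used by Baram's algorithm is the *bisector rule*. It takes the perpendicular bisector of $u^*$ and a uniformly random point of $U^-$.

Units $h_1,\dots,h_N$ *separate* the cluster if there are real weights $w_i$ such that

$$\sum_i w_ih_i(v)>\sum_i w_ih_i(u)\qquad\text{for all }u\in U',\ v\in U^-. \tag{2.2}$$

Consider all clusters of degree $\epsilon$ in $\mathbb R^n$, under all rules.

- The *random size* $R_n(\epsilon)$ is the least $N$ such that each cluster is separated, with probability at least $1/2$, by $N$ independent draws from its rule.
- The *trained size* $T_n(\epsilon)$ is the least $N$ such that each cluster is separated by some $N$ units, chosen without restriction.

Multiplying $R_n(\epsilon)$ by $\lceil\log_2(1/P)\rceil$ reduces the failure probability to $P$. Uniform convergence (Li, Long, & Srinivasan, 2001) gives

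$$T_n(\epsilon)\le R_n(\epsilon)=O(n/\epsilon^2), \tag{2.3}$$

even with equal output weights.

Throughout, $\epsilon$ is sufficiently small, and $c,C$ are positive constants whose values may change. Our upper bounds hold for all rules. Our lower bounds hold already for the bisector rule.

## 3 A Lower Bound in the Plane

**Theorem 1.** *There is an absolute constant $c>0$ such that, for every sufficiently small $\epsilon$, some cluster of degree $\epsilon$ in $\mathbb R^2$ under the bisector rule has the following property. If*

$$N\le c\,\epsilon^{-6/5}, \tag{3.1}$$

*then $N$ random bisectors separate it with probability at most $\exp(-c\,\epsilon^{-4/5})$.*

The example contains two thin copies of a $q\times q$ grid with opposite labels. The labels are carried by *fine* lines, which produce them with margin of order $q^{-3/2}$. To put both grids on one level, we add other lines of about $q$ times the total mass, so that $\epsilon$ is of order $q^{-5/2}$. When corresponding points of the two copies are compared, the added lines cancel, up to one constant per column. Separation therefore requires order $q^2$ fine lines, and hence order $q^3$ draws. All proofs are in the appendix.

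## 4 Upper Bounds from $k$-Sets

Given $m$ points in general position in $\mathbb R^n$, call an open half-space *spanned* if its boundary contains $n$ of them. Its *rank* is the number of points inside it. Call $\kappa\in(0,1]$ *admissible* in dimension $n$ if, for every such set, any $\lceil\sqrt m\rceil$ consecutive ranks account for only $O(m^{n-\kappa/2})$ spanned half-spaces. The following values are available.

- In the plane, $b$ consecutive ranks account for $O(m^{4/3}b^{2/3})$ half-planes (Dey, 1998), so $\kappa=2/3$ is admissible.
- Gu (2026) states that $m$ points in the plane have $O_\eta(m^{1+\eta})$ $k$-sets, for all $k$ and all $\eta>0$. The spanned half-planes of rank $k-1$ are as numerous as the $k$-sets, so this makes every $\kappa<1$ admissible. We have not verified that preprint, and we mark each statement that depends on it.
- In $\mathbb R^3$, $b$ consecutive ranks account for $O(m^{5/2}b^{1/2})$ half-spaces, so $\kappa=1/2$ is admissible. Cao, Qi, and Wang (2026) record this bound and improve it slightly.
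- Some $\kappa>0$ is admissible in every dimension, by the standard argument for halving hyperplanes. Suppose that $\alpha m^n$ half-spaces are counted. The second selection lemma (Alon, Bárány, Füredi, & Kleitman, 1992), applied to a generic projection, gives a generic line crossing $c\alpha^sm^n$ of their spanning simplices, where $s=s(n)$. Such a line crosses only $O(m^{n-1})$ simplices of each rank (Welzl, 2001). Hence $\kappa=1/s$ is admissible.

Write $A\lesssim B$ if $A\le CB\ln^C(1/\epsilon)$, with $C$ depending only on $n$ and $\kappa$.

**Theorem 2.** *Fix $n\ge2$ and an admissible $\kappa$. Put $D=n-\kappa$ and $\beta=1-1/n$. Then*

$$T_n(\epsilon)\lesssim\epsilon^{-\left(2-\frac2{D+1}\right)},\qquad R_n(\epsilon)\lesssim\epsilon^{-\left(2-\frac2{\beta D+2}\right)}. \tag{4.1}$$

*In both cases the output weights can be taken nonnegative with sum one, and with a gap of at least $\epsilon/8$ in equation 2.2.*

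Both exponents are strictly smaller than $2-2/(n+1)$, which is the value they would share at $\kappa=0$.

## 5 Lower Bounds for Trained Networks

**Theorem 3.** *For sufficiently small $\epsilon$, there are clusters under the bisector rule that give the following bounds.*

*(a) For fixed $n\ge2$, we have $T_n(\epsilon)\ge c_n\,\epsilon^{-(2-2/n)}/\ln(1/\epsilon)$.*

*(b) For all $n>2\log_2(1/\epsilon)+1$, with an absolute constant $c$,*

$$T_n(\epsilon)\ge\frac{c\,n}{\epsilon^2\ln^4(1/\epsilon)}. \tag{5.1}$$

Part a is the counting argument of Alon et al. (2023), carried out in dimension $n-1$. Part b needs a further idea, because counting allows each unit $n$ parameters and so loses the factor $n$. We take a product of small hard instances at many scales. Against any given network, some choice of scales leaves each unit sensitive to only one factor.

Part b also shows that the dimension-free size $2\ln(1/P)/\epsilon^2$ in theorem 1 of Baram (2001) cannot guarantee separation of all points simultaneously. The tail bound used there is valid for a fixed point, but it is applied to extreme points that depend on the hyperplanes drawn.

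Combining the three theorems in the plane gives the following result.

**Corollary 1.** *We have $R_2(\epsilon)/T_2(\epsilon)\ge\epsilon^{-2/35+o(1)}$. Given Gu's bound,*

$$R_2(\epsilon)=\epsilon^{-6/5+o(1)},\qquad T_2(\epsilon)=\epsilon^{-1+o(1)}. \tag{5.2}$$

Table 1: Worst-Case Exponents of $1/\epsilon$.

| Dimension | Trained size | Random size | General votes (known) |
|---|---|---|---|
| $2$ | $1$ to $8/7$ | $6/5$ to $5/4$ | $4/3$ |
| $2$, given Gu's bound | $1$ | $6/5$ | $4/3$ |
| $3$ | $4/3$ to $10/7$ | $4/3$ to $16/11$ | $3/2$ |

## 6 Conclusion

In high dimension, the inverse-square embedding size is optimal up to logarithmic factors, even for trained networks, and it must be multiplied by the dimension. In fixed dimension, a local relative cluster needs polynomially fewer units in the worst case than a general vote. In the plane, drawing the units at random has a polynomial cost. For fixed $n\ge3$, we have not determined the exact exponents, or whether the two differ.

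## Appendix

### A.1 Two Lemmas.

Let $\Gamma=\{1,\dots,q\}^d$, and write its points as $z=(j,k)$, where $k$ is the last coordinate. Put $h_{a,b}(j,k)=\mathbf 1[k>a\cdot j+b]$. Let $\lambda$ be the uniform probability measure on the parameters $(a,b)\in[-1,1]^{d-1}\times[-2dq,2dq]$. The first lemma is a form of Alexander's (1990) discrepancy bound.

**Lemma 1.** *For each $\sigma:\Gamma\to\{\pm1\}$ there is $\psi\in L^2(\lambda)$ with $\|\psi\|_2\le C_d\,q^{(d+1)/2}$ and $\int\psi(a,b)h_{a,b}(z)\,d\lambda=\sigma(z)$ for all $z\in\Gamma$.*

*Proof.* For $x\in\mathbb R^\Gamma$, let $F_x(a,b)=\sum_zx_zh_{a,b}(z)$. With $\phi$ the indicator of $(0,1/2]$,

$$F_x(a,b)-F_x(a,b+\tfrac12)=\sum_zx_z\,\phi(k-a\cdot j-b).$$

This vanishes unless both $b$ and $b+1/2$ lie in $[-2dq,2dq]$. Plancherel's theorem in $b$ therefore gives

$$C_d\,q\,\|F_x\|_2^2\ge\int_{1/2}^{3/2}|\hat\phi(\omega)|^2\int_{[-1,1]^{d-1}}\Big|\sum_zx_ze^{2\pi i\omega(k-a\cdot j)}\Big|^2da\,d\omega .$$

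In this range $|\hat\phi(\omega)|=|\sin(\pi\omega/2)|/(\pi\omega)>1/7$. The variables $(\omega a,\omega)$ cover a full period cube, with Jacobian bounded above and below. By Parseval's identity, the right side is at least $c_d\|x\|_2^2$.

Hence the Gram matrix $M$ of the functions $(a,b)\mapsto h_{a,b}(z)$ has least eigenvalue at least $c_d/q$. Take $\psi=F_x$ with $x=M^{-1}\sigma$. It has the required integrals, and $\|\psi\|_2^2=\sigma\cdot M^{-1}\sigma\le C_d\,q^{d+1}$. ∎

An *upper unit* is the indicator of the region above a nonvertical hyperplane. The *trace* of a unit on a set is its restriction to that set.

**Lemma 2.** *Let $V=V'\cup V^-\subset\mathbb R^n$ be finite, with both parts nonempty. Suppose that a random upper unit satisfies $\mathbb E h(v)-\mathbb E h(u)>\epsilon$ for all $u\in V'$ and $v\in V^-$. Let $\eta>0$. After an invertible linear map, there is a cluster of degree $\epsilon$ under the bisector rule with $V'\subset U'$ and $V^-\subset U^-$, such that the trace of a random bisector on $V$ is within total variation distance $\eta$ of the trace of $h$.*

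*Proof.* We may assume that $\eta$ is small. Represent each of the finitely many traces by a nonvertical hyperplane avoiding $V$. Multiply the last coordinate by a small $\tau>0$, and put $u^*=-e_n$. As $\tau\to0$, the mirror images of $u^*$ in the hyperplanes tend to $e_n$. Fix $\tau$ so that $u^*$ is strictly below, and all mirror images are strictly above, all the hyperplanes.

Let $U'=V'\cup\{u^*\}$. Form $U^-$ from $V^-$ by adding many distinct points very near each mirror image. Take their numbers nearly proportional to the probabilities of the traces, and so large that $V^-$ is a negligible fraction of $U^-$. The bisector of $u^*$ and a new point has the intended trace on $V$ and cuts off all the new points from $u^*$. So we can make the law of the trace change by at most $\eta$, with $p\ge1-\eta$ at the new points. Since the assumed gap is strict, equation 2.1 follows. ∎

The lemma also applies to a random half-space of $\mathbb R^{n-1}$ with arbitrary orientation. On a finite subset of $\mathbb R^{n-1}\times\{0\}$, every such half-space is the trace of an upper unit.

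### A.2 Proof of Theorem 1.

Take $d=2$, a large integer $q$, and $s=\lfloor q^2/20\rfloor$.

*The labels.* Say that $s$ parameter pairs $(a_l,b_l)$ *represent* $\sigma$ if some linear combination of the $h_{a_l,b_l}$ and of functions of $j$ alone has strict sign $\sigma$ on $\Gamma$. These combinations form a space of dimension at most $s+q\le q^2/10$. By Sauer's lemma, a fixed tuple represents at most $\sum_{i\le q^2/10}\binom{q^2}{i}\le2^{q^2/2}$ labelings. Averaging over the $2^{q^2}$ labelings, we find one, $\sigma$, whose representing tuples have $\lambda^s$-measure at most $2^{-q^2/2}$.

Take $\psi$ from lemma 1, and put

$$\psi_1=\max(\psi,0)+\|\psi\|_2,\qquad\psi_2=\max(-\psi,0)+\|\psi\|_2 .$$

Let $W_i=\int\psi_i\,d\lambda$ and $W=W_1+W_2$, so that $2\|\psi\|_2\le W\le Cq^{3/2}$. The probability density $\rho=(\psi_1+\psi_2)/W$ has $\|\rho\|_2\le3/2$. By the Cauchy–Schwarz inequality, $s$ independent draws from $\rho$ represent $\sigma$ with probability at most

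$$(3/2)^s\,2^{-q^2/4}\le2^{-q^2/5}. \tag{A.1}$$

Put $f_i(z)=\int\psi_ih_{a,b}(z)\,d\lambda$ and $g=(f_1+f_2)/2$. Then $f_1-f_2=\sigma$, $0\le g\le W/2$, and $g$ is nondecreasing in $k$.

*The points and the lines.* For $i=1,2$ and $\tau>0$ sufficiently small in terms of $q$, let

$$A_i(x,y)=\big(x+i/3+\tau y,\ \ i/3+\tau^2y\big),\qquad u_{ijk}=A_i(j,k).$$

We place mass on upper units of three kinds.

1. *Fine units.* Give the image under $A_i$ of the half-plane $y>ax+b$ the mass $\psi_i\,d\lambda$. As $\tau\to0$, its boundary tends to the horizontal line at height $i/3$, uniformly in $(a,b)$. So it is an upper unit that equals $h_{a,b}$ on copy $i$. For $i=1$ it equals $1$ on copy 2, and for $i=2$ it equals $0$ on copy 1. The fine units have total mass $W$, and at $u_{ijk}$ they contribute
$$f_i(j,k)+(i-1)W_1.$$

2. *Diagonal units.* The first coordinate of $u_{ijk}$ minus the second is $j+(\tau-\tau^2)k$. Hence an upper unit of slope $1$ takes the same values on both copies, and it can select any initial segment of the lexicographic order on $(j,k)$. The function
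$$(q+1-j)W-g(j,k)$$
is nonnegative and nonincreasing in this order. It is therefore a nonnegative combination of diagonal units, and we use its coefficients as masses. Their total is the maximum of the function, which lies between $(q-1/2)W$ and $qW$.

3. *Steep units.* The $2q$ columns $\{u_{ijk}:1\le k\le q\}$ lie near the distinct abscissas $j+i/3$. A sufficiently steep upper unit selects all columns to the left, or all columns to the right, of any given gap. Thus, up to an additive constant,
$$jW+(2-i)W_1$$
is a nonnegative combination of units that are constant on each column. Again we use the coefficients as masses. Their total is the variation of this function from left to right, which is at most $3qW$.

The total mass $Z$ satisfies $qW\le Z\le5qW$. Dividing by $Z$ and adding the three contributions gives

$$\mathbb E\,h(u_{ijk})=\text{constant}+\frac{(-1)^{i-1}\sigma(j,k)}{2Z}. \tag{A.2}$$

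Put $u_{ijk}$ in $V^-$ when the last term is positive, and in $V'$ otherwise. The gap is $1/Z\ge c_0q^{-5/2}$ for an absolute constant $c_0$. Choose the largest $q$ with $c_0q^{-5/2}>\epsilon$.

*Failure of separation.* Draw $N\le q^3/100$ units. Each is fine with probability $W/Z\le1/q$, and in that case its parameters have density $\rho$. By Chernoff's bound, more than $s$ are fine with probability at most $(e/5)^{q^2/20}$. If fewer than $s$ are fine, complete their parameters to an $s$-tuple by independent draws from $\rho$.

Suppose that a linear combination $F$ of the drawn units is larger everywhere on $V^-$ than on $V'$. Then $F(u_{1jk})-F(u_{2jk})$ has strict sign $\sigma(j,k)$. In this difference a diagonal unit contributes zero, a steep unit contributes a function of $j$, and a fine unit contributes a multiple of $h_{a,b}(j,k)$ plus a constant. So, if at most $s$ units are fine, the tuple represents $\sigma$. By equation A.1, separation has probability at most $(e/5)^{q^2/20}+2^{-q^2/5}$.

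Finally, apply lemma 2 with $\eta=q^{-3}e^{-q^2}$. This adds at most $e^{-q^2}$ to the probability. Since $q$ has order $\epsilon^{-2/5}$, the theorem follows. ∎

### A.3 Proof of Theorem 2.

We use three standard facts about $m$ independent points from a measure $\mu$ and a class of bounded VC dimension (Haussler & Welzl, 1987; Li et al., 2001). With probability at least $9/10$, every set $A$ in the class

- contains a sample point if $\mu(A)\ge C\ln m/m$,
- contains at most $2m\mu(A)+C\ln m$ sample points, and
- has empirical measure within $C/\sqrt m$ of $\mu(A)$.

*Reduction to two levels.* Put $u^*=0$. On the finite data, each unit agrees with $u\mapsto\mathbf 1[a\cdot u>1]$ for all $a$ in some small ball. There are finitely many traces, so we may assume that the rule draws $a$ from a measure $\mu$ with a density and bounded support. Then $p(u)=\mu(A_u)$, where $A_u=\{a:a\cdot u>1\}$.

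Let $t=\max_{U'}p$. By translating boundaries, choose open half-spaces $H_u\supseteq A_u$ of mass $t$ for $u\in U'$, and $H_v\subseteq A_v$ of mass $t+\epsilon$ for $v\in U^-$. For $u=0$, any half-space of mass $t$ will do. Let $\mathcal H$ be the family of all these half-spaces. It suffices to find a probability measure $w$ on the chosen or drawn parameters such that

$$w(H_v)-w(H_u)\ge\epsilon/8\qquad\text{for all }u\in U',\ v\in U^-. \tag{A.3}$$

A *$\delta$-cover* of a family is a collection of *centers* such that each member differs from some center on a set of measure at most $\delta$. Under any probability measure, half-spaces have a $\delta$-cover of size $O(\delta^{-n})$, by the packing lemma (see Matoušek, 1999, chap. 5). The family $\mathcal H$ has a smaller one.

**Lemma 3.** *For $0<\delta<1/2$, the family $\mathcal H$ has a $\delta$-cover under $\mu$ by $O(\delta^{-D}\ln^n(1/\delta))$ half-spaces.*

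*Proof.* Call a half-space *relevant* if its mass is within $\delta$ of $t$ or of $t+\epsilon$. Let $\theta$ be the probability that $n$ independent points span a relevant half-space. Draw $m=\lceil\delta^{-2}\rceil+n$ points, and condition on a given $n$-tuple spanning a relevant half-space. By Chebyshev's inequality, with probability at least $3/4$ its rank is within $O(\sqrt m)$ of $tm$ or of $(t+\epsilon)m$. Admissibility gives $\theta\binom mn=O(m^{n-\kappa/2})$, so $\theta=O(\delta^\kappa)$.

Now draw $r=\lceil C\delta^{-1}\ln(1/\delta)\rceil$ points. With positive probability they are in general position, span $O(\theta r^n)$ relevant half-spaces, and meet every set of mass at least $\delta$ of the form

$$(H\setminus\overline{H'})\cup(H'\setminus H), \tag{A.4}$$

where $H,H'$ are open half-spaces.

Given $H\in\mathcal H$, consider the affine functions that are nonnegative at the sample points in $H$ and nonpositive at the others. They form a nonzero pointed cone. A function $f$ on an extreme ray vanishes at $n$ sample points, so $H'=\{f>0\}$ is spanned. The set in equation A.4 then contains no sample point. Hence $\mu(H\triangle H')<\delta$, and $H'$ is relevant. The relevant spanned half-spaces thus form the required cover. ∎

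**The trained size.** We sparsify by repeated partial coloring, in the manner of Matoušek (1996). We use the following theorem of Lovett and Meka (2015). If $y_j\in\mathbb R^\ell$ and $\lambda_j\ge0$ satisfy $\sum_je^{-\lambda_j^2/16}\le\ell/16$, then some $x\in[-1,1]^\ell$ has at least $\ell/2$ coordinates equal to $\pm1$ and satisfies $|x\cdot y_j|\le\lambda_j\|y_j\|_2$ for all $j$.

Put $\delta=\epsilon^{2/(D+1)}\ge\epsilon$, and take a cover from lemma 3 with $K\lesssim\delta^{-D}$ centers. For $H\in\mathcal H$ with center $H'$, call $H\setminus H'$ and $H'\setminus H$ its *residuals*. Start with a uniform measure $w$ on $O(\epsilon^{-2})$ points that is within $\epsilon/8$ of $\mu$ on $\mathcal H$ and on all residuals. The residuals have $\epsilon^{-O(1)}$ distinct traces on these points. For a large constant $C_0$, let

$$s_0=C_0\big(K+\delta\epsilon^{-2}\ln(1/\epsilon)\big)\lesssim\epsilon^{-2D/(D+1)}.$$

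While the support has size $s>s_0$, take its $\lfloor s/2\rfloor$ lightest points $a_i$. Their weights satisfy $w_i\le2/s$. Apply the theorem to the vectors $(w_i\mathbf 1_A(a_i))_i$. Use threshold $0$ when $A$ is a center or $\mathbb R^n$, and threshold $C\sqrt{\ln(1/\epsilon)}$ for each distinct residual trace. Changing the sign of $x$ if necessary, assume that at least a quarter of its coordinates equal $-1$. Replace each $w_i$ by $(1+x_i)w_i$.

This step removes at least $s/10$ points and preserves the total weight and the weights of the centers. A residual of weight at most $2\delta$ changes by $O(\sqrt{\delta\ln(1/\epsilon)/s})$. Since $s$ decreases geometrically and exceeds $s_0$, these bounds sum to at most $\epsilon/16$. By induction, all residual weights stay below $\delta+\epsilon/8+\epsilon/16<2\delta$. At the end, $|w(H)-\mu(H)|\le\epsilon/4$ on $\mathcal H$, which gives equation A.3.

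**The random size.** Let $\epsilon^{-1}\le N\le\epsilon^{-2}$ and $\Delta=N^{\beta D/(2\beta D+2)}$. Let $G$ be the convex hull of the functions $\mathbf 1_{H_v}-\mathbf 1_{H_u}$. Each $g\in G$ satisfies $|g|\le1$ and $\int g\,d\mu=\epsilon$. By the minimax theorem, a sample $a_1,\dots,a_N$ supports a measure satisfying equation A.3 unless the following event occurs:

$$E:\quad\text{some }g\in G\text{ has }g(a_i)<\epsilon/8\text{ for all }i\le N.$$

Add a second independent sample of size $N$, and let $X$ be the union of the two. Call $X$ *good* if every symmetric difference $A$ of two half-spaces contains at most $4N\mu(A)+C\ln N$ of its points. This has probability at least $9/10$.

A set $S$ is *$\gamma$-shattered* if there are numbers $y_a$ such that, for every $\chi\in\{\pm1\}^S$, some $g\in G$ satisfies $\chi_a(g(a)-y_a)\ge\gamma$ for all $a\in S$. We claim that if $X$ is good and $S\subset X$ is $\gamma$-shattered, then $s=|S|$ satisfies

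$$\gamma s\lesssim\Delta. \tag{A.5}$$

Since $\gamma\le1$, we may assume that $s$ is large. We cover the traces of $\mathcal H$ on $S$ by at most $s/2$ centers, in one of two ways. The packing lemma for the uniform measure on $S$ gives Hamming radius $O(s^\beta)$. Lemma 3 and the goodness of $X$ give radius $\lesssim Ns^{-1/D}$, where the term $C\ln N$ is absorbed because $Ns^{-1/D}\ge1/2$. The better cover has radius

$$r\lesssim\min(s^\beta,Ns^{-1/D})\le(s^\beta)^{\frac1{1+\beta D}}(Ns^{-1/D})^{\frac{\beta D}{1+\beta D}}=\Delta^2 .$$

Let $\Pi$ be the orthogonal projection of $\mathbb R^S$ onto the vectors orthogonal to the indicators of all centers. Let $z$ be the image under $\Pi$ of a standard gaussian vector. Then

$$\mathbb E\|z\|_1=\sqrt{2/\pi}\sum_a\sqrt{\Pi_{aa}}\ge\sqrt{2/\pi}\,\operatorname{tr}\Pi\ge s/3 .$$

For $H\in\mathcal H$, the gaussian variable $z\cdot\mathbf 1_H$ has variance at most $r$. There are $O(s^n)$ traces, so $\mathbb E\max_H|z\cdot\mathbf 1_H|\lesssim\Delta$. Shattering, applied to the signs of $z$ and to the opposite signs, gives $g,g'\in G$ with

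$$2\gamma\|z\|_1\le z\cdot(g-g')\le4\max_H|z\cdot\mathbf 1_H|.$$

Taking expectations proves equation A.5.

Alon, Ben-David, Cesa-Bianchi, and Haussler (1997) proved the following for $[-1,1]$-valued functions on $m$ points. If no set of more than $d$ points is $c\alpha$-shattered, then the class has an $\alpha/4$-cover in the maximum norm whose size has logarithm $O((d+1)\ln^2(2m/\alpha))$. Thus, for good $X$ and $\epsilon/2\le\alpha\le1$, the class $G$ has such a cover $G_\alpha$ on $X$ with $|G_\alpha|\le e^{L\Delta/\alpha}$, where $L\lesssim1$.

Let $\alpha$ range over the $J=O(\ln(1/\epsilon))$ numbers $\epsilon/2,\epsilon,2\epsilon,\dots$ that are at most $1$. Pointwise, $g\le\epsilon/2+\sum_\alpha\alpha\mathbf 1[g\ge\alpha]$. So for each $g\in G$, some $\alpha$ satisfies $\mu\{g\ge\alpha\}\ge\epsilon/(2J\alpha)$.

Assume that $\epsilon N\ge16J$. Suppose that $E$ occurs, and fix a witness $g$ and its $\alpha$. By Chebyshev's inequality, with probability at least $1/2$ the second sample has at least $\epsilon N/(4J\alpha)$ points where $g\ge\alpha$. In that case, for the approximant $\tilde g\in G_\alpha$, the set $\{a\in X:\tilde g(a)\ge3\alpha/4\}$ contains all these points and misses the first sample.

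Given $X$, the first sample is a uniformly random half of it, and it misses a fixed set of size $\ell$ with probability at most $2^{-\ell}$. Therefore

$$\tfrac12\Pr(E)\le\tfrac1{10}+\sum_\alpha e^{L\Delta/\alpha}\,2^{-\epsilon N/(4J\alpha)} .$$

The sum is at most $1/10$ once $\epsilon N/\Delta$ exceeds a suitable power of $\ln(1/\epsilon)$. Since $N/\Delta=N^{(\beta D+2)/(2\beta D+2)}$, this holds for some $N\lesssim\epsilon^{-(2\beta D+2)/(\beta D+2)}$ in the assumed range. Then $\Pr(E)<1/2$. ∎

### A.4 Proof of Theorem 3.

**Part a.** Apply lemma 1 with $d=n-1$. Draw $(a,b)$ with density $|\psi|/\|\psi\|_1$, and take $h_{a,b}$ or $1-h_{a,b}$ according to the sign of $\psi$. The expectation at $z$ is a constant plus $\sigma(z)/\|\psi\|_1$. So every nonconstant labeling of $\Gamma$ has gap at least $c_nq^{-n/2}$, which exceeds $\epsilon$ for some $q$ of order $\epsilon^{-2/n}$.

On the $M=q^{n-1}$ points of $\Gamma$, networks with $N$ units produce only $M^{O_n(N)}$ labelings. Hence some labeling requires $N\ge c_nM/\ln M$. Lemma 2 completes the proof.

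**Part b.** *One factor.* Let $d=2r+1$ be large, $Q=\{\pm1\}^d$, and $K=\lfloor2^d/(10d^2)\rfloor$. There are at most $2^{d^2}$ threshold functions on $Q$. Networks with $K$ units therefore produce at most $2^{d^2K+(d+1)(K+1)}$ labelings. This is less than $2^{2^{d-1}}$, so some odd function $\sigma:Q\to\{\pm1\}$ cannot be separated by $K$ units.

We express $\sigma$ as a vote by Fourier inversion on the cube, a device similar to that of Li, Wang, and Woodruff (2021). The Fourier coefficient of the majority function on a set of size $2i+1$ has absolute value $4^{-r}\binom{2r}r\binom ri/\binom{2r}{2i}$ (O'Donnell, 2014, theorem 5.19). Consecutive values have ratio $(2i+1)/(2r-2i-1)$, so the minimum is at $i=\lfloor r/2\rfloor$. It is at least

$$4^{-r}\binom r{\lfloor r/2\rfloor}\ge\gamma_d:=c_1d^{-1/2}2^{-d/2},$$

for an absolute constant $c_1\le1$.

Since $\sigma$ is odd, we may divide its Fourier coefficients by those of majority. This gives $\psi$ with $\sigma(x)=\mathbb E_y\,\psi(y)\operatorname{sign}(y\cdot x)$ for uniform $y\in Q$, and $\mathbb E|\psi|\le1/\gamma_d$ by Parseval's identity. Sample $y$ in proportion to $|\psi(y)|$, and negate it when $\psi(y)<0$. Then, for some $\gamma\ge\gamma_d$,

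$$\Pr(y\cdot x>0)=\tfrac12\big(1+\gamma\sigma(x)\big)\qquad\text{for all }x\in Q. \tag{A.6}$$

Take the largest odd $d$ with $\gamma_d/3>\epsilon$. Then $d\le2\log_2(1/\epsilon)$ and $2^d\ge c/(\epsilon^2d)$.

*The product.* Put $k=\lfloor(n-1)/d\rfloor$, $N=\lfloor kK/3\rfloor$, $L=N2^d+1$, and $\Lambda=5d^2Lk$. Define finite sets of shifts and scales by

$$\Xi=\Big\{0,\tfrac1{dL},\dots,\tfrac{L-1}{dL}\Big\}^d,\qquad S=\{\Lambda^{2i}:0\le i\le Nk\}.$$

Consider all points

$$u=\big(s_1(x_1+\xi_1),\dots,s_k(x_k+\xi_k)\big)\in\mathbb R^{kd}\subseteq\mathbb R^{n-1},$$

with $x_j\in Q$, $\xi_j\in\Xi$, and $s_j\in S$. The block $u_j$ determines $x_j$ as its sign vector. Put $u$ in $V^-$ if $\sum_j\sigma(x_j)\ge k/3$, and in $V'$ if this sum is at most $-k/3$.

Choose $j$ uniformly and $y$ as in equation A.6, and take the unit $\mathbf 1[y\cdot u_j>0]$. Since $|y\cdot\xi_j|<1\le|y\cdot x_j|$, its expectation is $1/2+\gamma\sum_j\sigma(x_j)/(2k)$. The gap is at least $\gamma/3>\epsilon$. By lemma 2, it remains to show that no $N$ units separate $V'$ from $V^-$.

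*Decoupling a network.* We simplify the units by restricting the inputs, as is common in circuit lower bounds (see, e.g., Kane & Williams, 2016). Here the restriction fixes only the shifts and scales, and leaves every $x_j$ free.

Let unit $l$ compare $\sum_ja_{lj}\cdot u_j$ with $b_l$, and let $\|\cdot\|$ be the maximum norm. For $a\ne0$ and $x\in Q$, vary the coordinate of $\xi$ at which $a$ is largest in absolute value. This moves $a\cdot(x+\xi)$ in steps of $\|a\|/(dL)$. So at most a fraction $1/L$ of the shifts have $|a\cdot(x+\xi)|<\|a\|/(2dL)$. Since $L>N2^d$, we can fix each $\xi_j$ so that

$$\frac{\|a_{lj}\|}{2dL}\le|a_{lj}\cdot(x+\xi_j)|\le2d\,\|a_{lj}\|\qquad\text{for all }l\text{ and all }x\in Q. \tag{A.7}$$

Next choose $s_1,\dots,s_k$ in turn so that, for each $l$, any two nonzero numbers in the list

$$|b_l|,\ s_1\|a_{l1}\|,\ \dots,\ s_k\|a_{lk}\|$$

differ by a factor of at least $\Lambda$. This is possible because each of the at most $Nk$ earlier numbers excludes at most one element of $S$.

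By equation A.7 and the inequality $\Lambda>4d^2Lk$, the term belonging to the largest number in the list exceeds all the other terms combined in absolute value. With these shifts and scales, each unit is therefore constant or a threshold function of a single $x_j$. Any linear combination of the units takes the form $F=\sum_jF_j(x_j)$, with each unit used in only one $F_j$.

At most $k/3$ blocks use more than $K$ units. In each other block, the choice of $\sigma$ gives points $x_j^+,x_j^-$ with $\sigma(x_j^\pm)=\pm1$ and $F_j(x_j^+)\le F_j(x_j^-)$. Form $v$ from the $x_j^+$ and $u$ from the $x_j^-$, and let them agree in the remaining blocks. Then $v\in V^-$, $u\in V'$, and $F(v)\le F(u)$, so the units do not separate. Hence

$$T_n(\epsilon)\ge\frac{kK}3\ge\frac{c\,n\,2^d}{d^3}\ge\frac{c\,n}{\epsilon^2\ln^4(1/\epsilon)}.\qquad∎$$
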